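\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\hel}{\mathfrak H}
\newcommand{\Rr}{\mathfrak R}
\newcommand{\dv}{\mathfrak d_V}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\eps}{\epsilon}

\title{On the exemplar maximum likelihood estimator for Gaussian location
mixtures: algebraic obstructions to near parametric risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator of a Gaussian location mixture
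in $\R^d$ has near parametric risk at every compactly supported mixing measure
$G$. Saha and Guntuboyina, who proved this, compute instead the exemplar
estimator, whose atoms are confined to the data points, and leave open whether
their results extend to it. We show that the answer depends on algebraic
properties of $G$, and is not determined by the dimension or smoothness of its
support. Fix $d$ and a compactly supported $G$, and let the data be i.i.d. If
$G$ has a density bounded above and below on a nonsingular compact algebraic
manifold of dimension $1\le s<d$, the squared Hellinger risk is near parametric
for $d-s\le4$ and has exact order $\{(\log n/\log\log n)^s/n\}^{4/(d-s)}$ for
$d-s\ge5$. The same holds for denoising up to logarithmic factors. If $G$ is
not carried by a pluripolar subset of $\CC^d$, both risks are near parametric in
every dimension, and $n^{O(1/\log\log n)}$ exemplars suffice. The exponent for a
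circle in $\R^6$ is thus $4/5$, whereas certain Cantor sets of dimension zero
and certain arbitrarily small $C^\infty$ perturbations of the circle give near
parametric risk. For $d\ge5$, every Hellinger exponent in $(4/d,1)$ occurs.
\end{abstract}

\section{Introduction}

This paper is about the exemplar estimator, a finite-dimensional substitute for
the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location
mixture. We ask how much of the theory of the NPMLE it inherits, in density
estimation and in denoising.

Write $\phi_d$ for the $N(0,I_d)$ density and, for a probability measure $H$ on
$\R^d$, put $f_H(x):=\int\phi_d(x-\theta)\,dH(\theta)$. Let $\M$ be the set of
these densities. Throughout, $X_1,X_2,\dots$ are i.i.d.\ with density $f_G$, the
first $n\ge2$ are observed, and $G$ has compact support. Both $d$ and $G$ are
fixed, and the positive constants $c,C$ may depend on them. An NPMLE $\hat f_n$
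maximizes $\sum_{i\le n}\log f(X_i)$ over $\M$. Extending the univariate work of
Zhang \cite{Z}, Saha and Guntuboyina \cite{SG} proved that
\begin{equation}\label{sg}
\E\hel^2(\hat f_n,f_G)\le C\frac{(\log n)^{d+1}}{n},\qquad\text{where }
\hel^2(f,g):=\int(\sqrt f-\sqrt g)^2 .
\end{equation}
We call a risk \emph{near parametric} if it is at most $1/n$ times a power of
$\log n$. They also proved a near parametric bound for the denoising rule of
Jiang and Zhang \cite{JZ}.

The estimator that they compute is a different one. Following B\"ohning \cite{B}
and Lashkari and Golland \cite{LG}, they use the data points as candidate atoms,
and for large $n$ they suggest using a random subsample. For $1\le m\le n$,
call the points of $\X_m:=\{X_1,\dots,X_m\}$ \emph{exemplars}, and let
$\mathcal P(\X_m)$ be the set of probability measures on $\X_m$. An
\emph{exemplar estimator} is any measurable choice of
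\begin{equation}\label{ex}
\hat f_{n,m}:=f_{\hat G},\qquad
\hat G\in\mathop{\rm argmax}_{H\in\mathcal P(\X_m)}\sum_{i=1}^n\log f_H(X_i).
\end{equation}
Section 5 of \cite{SG} applies \eqref{ex} to means lying on circles and other
plane curves, and leaves its theory to future work.

The theory of the NPMLE has since been sharpened. Wang and Li \cite{WL} obtain
the minimax rate $(\log n)^d/n$ for sub-Gaussian $G$, and Chen and Wu \cite{CW}
improve the univariate denoising bounds. With the atoms confined to a bounded
region, Zhang and Volgushev \cite{ZV} obtain the parametric rate at finitely
supported $G$, and Han, Shen and Wu \cite{HSW} bound the number of fitted atoms.
Ma, Wu and Yang \cite{MWY} study the best approximation of $f_G$ by finite
mixtures. In these results the atoms range over a continuum. Prescribed atoms
are treated in \cite{JZ,DZ} for univariate grids, and by Soloff, Guntuboyina and
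Sen \cite{SGS} in any dimension, with guarantees expressed through the mesh of
the candidate set. The mesh of $\X_m$ in a fixed ball is $m^{-1/d+o(1)}$ for
every $G$, so such guarantees cannot distinguish one mixing measure from
another.

Our results show that mixing measures differ greatly in this respect. The
obstruction to \eqref{sg} is a nonnegative polynomial of low degree that
vanishes, or nearly vanishes, where $G$ has its mass.
\begin{enumerate}
\item For a density bounded above and below on a nonsingular compact algebraic
manifold of dimension $1\le s<d$, we find the exact order of the error caused by
using $m$ exemplars. The bound \eqref{sg} extends to $\hat f_{n,n}$ if and only
if $d-s\le4$ (Theorem \ref{alg}).
\item If $G$ is not carried by a pluripolar set, this error is smaller than
every power of $m$, in every dimension. Our bound on its logarithm is sharp for
this class (Theorem \ref{pp}).
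\item Arbitrarily small $C^\infty$ perturbations of a circle can change the
exponent of the error or make it superpolynomially small. Real-analytic ones can
do the latter along a subsequence (Theorem \ref{curve}).
\item Countably supported measures produce a continuum of further exponents
(Theorem \ref{cont}).
\end{enumerate}
In particular, the main results of \cite{SG} fail for the exemplar estimator at
the concentric circles of their Figure 1(a), once these are placed in $\R^6$.

The proofs treat the choice of weights on $\X_m$ as a problem of positive
quadrature. Deducing positive quadrature rules from oscillation inequalities by
duality is the method of Mhaskar, Narcowich and Ward \cite{MNW}; inequalities of
this kind on algebraic manifolds are studied in \cite{BLMT,BO}. There the nodes
lie on the manifold. Ours never do, and the work is to measure the cost of their
displacement. Testing against a squared polynomial that vanishes on the support
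is familiar from the method of moments \cite{WY}. Our curves are suggested by
the smooth non-pluripolar curve of Diederich and Forn{\ae}ss \cite{DF}.

Sections \ref{sec:hel} and \ref{sec:den} state the results on density estimation
and denoising. Section \ref{sec:ideas} explains the proofs, and Section
\ref{sec:imp} draws consequences for the choice of $m$. Complete proofs occupy
the appendices.

\section{Hellinger Accuracy of the Exemplar Estimator}\label{sec:hel}

Define
\[
\Delta_m:=\min_{H\in\mathcal P(\X_m)}\hel(f_H,f_G),\qquad
\A_m(G):=\E\Delta_m^2,\qquad \ell_m:=\frac{\log m}{\log\log m}.
\]
No method of weighting the exemplars, even one that knows $G$, has risk below
$\A_m(G)$. Maximum likelihood attains this level, up to a constant factor and
the term in \eqref{sg}.

\begin{proposition}\label{oracle}
For every compactly supported $G$ and all $1\le m\le n$,
\[
\A_m(G)\le\E\hel^2(\hat f_{n,m},f_G)\le C\A_m(G)+C\frac{(\log n)^{d+1}}{n}.
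\]
\end{proposition}

This is the known robustness of maximum likelihood over convex models
\cite{Pa,BB}, adapted to a model that depends on the data. It reduces our
question to the size of $\A_m(G)$.

By an \emph{algebraic manifold} we mean a nonempty compact smooth submanifold
$V\subset\R^d$, without boundary, which is the common zero set of polynomials
$Q_1,\dots,Q_J$ whose gradients span the normal space at each point of $V$.
Spheres, tori and unions of concentric circles in a plane are examples.

\begin{theorem}\label{alg}
Let $V$ be an algebraic manifold of dimension $s$, where $1\le s<d$. Suppose
that $G$ has a density with respect to surface measure on $V$ that is bounded
above and away from zero. Then, for all large $m$,
\[
c\left(\frac{\ell_m^s}{m}\right)^{4/(d-s)}\le\A_m(G)\le
C\left(\frac{\ell_m^s}{m}\right)^{4/(d-s)}.
\]
Consequently $\hat f_{n,n}$ satisfies \eqref{sg} when $d-s\le4$, while
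\[
\E\hel^2(\hat f_{n,n},f_G)\asymp(\ell_n^s/n)^{4/(d-s)}\qquad
\text{when }d-s\ge5.
\]
\end{theorem}

One might conclude that the exemplar estimator suffers whenever the support of
$G$ has large codimension. The next theorem shows that this is false. A subset
of $\CC^d$ is \emph{pluripolar} if it is contained in $\{v=-\infty\}$ for some
plurisubharmonic function $v\not\equiv-\infty$ on $\CC^d$; see \cite{K}. The
zero set of a polynomial $Q\not\equiv0$ is the basic example, with $v=\log|Q|$.
We call $G$ \emph{non-pluripolar} if $G\{v=-\infty\}<1$ for every such $v$.

\begin{theorem}\label{pp}
If $G$ is compactly supported and non-pluripolar, then
$\A_m(G)\le m^{-c\log\log m}$ for all large $m$. Hence $\hat f_{n,m}$ satisfies
\eqref{sg} whenever $n$ is large and $e^{C\ell_n}\le m\le n$. In every dimension
there is such a $G$ for which also $\A_m(G)\ge m^{-C\log\log m}$ for all large
$m$.
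\end{theorem}

A subharmonic function on $\CC$ that is not identically $-\infty$ is finite
almost everywhere for each compactly supported measure of finite logarithmic
energy. Applying this one coordinate at a time shows that a product of $d$ such
measures gives no mass to pluripolar sets. Theorem \ref{pp} therefore covers
every compactly supported $G$ with a nonzero absolutely continuous part, however
small this part is and wherever it lies. It also covers the $d$-fold product of
the natural measure on a Cantor set having $2^j$ intervals of length $e^{-j^2}$
at stage $j$. The energy is finite because $\sum_jj^22^{-j}<\infty$, and the
support has Hausdorff dimension zero.

Smoothness does not decide the rate either. Let $d\ge2$, let $e_1,\dots,e_d$ be
the standard basis, and let $\gamma_0(\xi):=e_1\cos\xi+e_2\sin\xi$. For
$2\le s\le d$ and $k_0\ge3$ put
\begin{equation}\label{gam}
\gamma^{(s)}(\xi):=\gamma_0(\xi)+\sum_{k\ge k_0}2^{-k^3}\cos(2^{k^2}\xi)\,e_{[k]},
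\end{equation}
where $[k]\in\{1,\dots,s\}$ is congruent to $k$ modulo $s$. These curves are
$C^\infty$, and they tend to $\gamma_0$ with all derivatives as $k_0\to\infty$.
For large $k_0$ they are therefore embedded. For a $2\pi$-periodic curve
$\gamma$, let $G_\gamma$ be the law of $\gamma(\xi)$ with $\xi$ uniform on
$[0,2\pi]$. Theorem \ref{alg} gives
$\A_m(G_{\gamma_0})\asymp(\ell_m/m)^{4/(d-1)}$.

\begin{theorem}\label{curve}
Let $d\ge2$.
\begin{enumerate}
\item For all large $m$,
$\A_m(G_{\gamma^{(d)}})\le\exp\{-e^{c(\log m)^{1/3}}\}$.
\item If $2\le s<d$, then $\A_m(G_{\gamma^{(s)}})=m^{-4/(d-s)+o(1)}$.
\item Every $C^\infty$ neighbourhood of $\gamma_0$ contains a real-analytic
embedded closed curve $\gamma$ such that $\A_{m_k}(G_\gamma)\le m_k^{-k}$ along
some sequence $m_k\to\infty$.
\end{enumerate}
\end{theorem}

Part 3 shows that ``algebraic'' cannot be weakened to ``real-analytic'' in
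Theorem \ref{alg}. We do not know whether its conclusion can hold for all large
$m$. Finally, the exponent need not correspond to an integer codimension.

\begin{theorem}\label{cont}
For every $d\ge1$ and $\beta>4/d$, there is a probability measure $G$ carried by
a countable subset of $[0,1]^d$ such that $\A_m(G)=m^{-\beta+o(1)}$. If
$\beta<1$, then $\E\hel^2(\hat f_{n,n},f_G)=n^{-\beta+o(1)}$.
\end{theorem}

Countable sets are pluripolar. Taking $\beta>1$, we see that being carried by a
pluripolar set is necessary, but not sufficient, for \eqref{sg} to fail for
$\hat f_{n,n}$.

\section{Application to Gaussian Denoising}\label{sec:den}

Write $X_i=\theta_i+Z_i$, where $\theta_i\sim G$ and $Z_i\sim N(0,I_d)$ are all
independent. The posterior mean under a prior $H$ is
$T_H(x):=x+\nabla\log f_H(x)$. The target in \cite{SG} is the Oracle Bayes rule
$T_{\bar G_n}$, with $\bar G_n:=n^{-1}\sum_{i\le n}\delta_{\theta_i}$. We use the
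same loss and average also over the means:
\[
\mathcal L(H,H'):=\frac1n\sum_{i=1}^n\|T_H(X_i)-T_{H'}(X_i)\|^2,\qquad
\Rr_{n,m}(G):=\E\mathcal L(\hat G,\bar G_n).
\]

\begin{theorem}\label{den}
Let $G$ be compactly supported. For all large $n$ and all $1\le m\le n$,
\begin{equation}\label{denup}
\Rr_{n,m}(G)\le(\log n)^C\{\A_m(G)+1/n\}.
\end{equation}
If $G$ is supported on an algebraic manifold of dimension $1\le s<d$, then also
\begin{equation}\label{denlo}
\Rr_{n,m}(G)\ge(\log n)^{-C}m^{-4/(d-s)}.
\end{equation}
\end{theorem}

In the setting of Theorem \ref{alg} with $d-s\ge5$, the risk $\Rr_{n,n}(G)$ is
thus $n^{-4/(d-s)}$ up to logarithmic factors, although the risk of the NPMLE
rule is near parametric. It is near parametric when $d-s\le4$, and in the
settings of Theorem \ref{pp} and Theorem \ref{curve}(1). We have not determined
the powers of $\log n$ in Theorem \ref{den}.

\section{Proof Ideas}\label{sec:ideas}

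The three lemmas of this section are proved in Appendix \ref{app:aux}. Write
$B(x,r)$ for a closed ball. Fix $R\ge\sqrt d+4$ such that $G$ is supported in
$B(0,R-2)$, and put $B:=B(0,R)$.

\subsection{Reduction to polynomials}

The first lemma says that a large $\Delta_m$ is always certified by a function
that is nonnegative on the exemplars and has negative mean.

\begin{lemma}\label{sep}
For every realization of $\X_m$ there is an entire function $u$, real on $\R^d$,
with $u\ge0$ on $\X_m$ and $\int u\,dG\le-\Delta_m$. Its Taylor polynomial $u_D$
at $0$, of degree $D\ge1$, satisfies
\[
\|u-u_D\|_{C^2(B)}\le\rho_D:=(C/D)^{D/2},
\]
and the derivatives of $u_D$ of any order $q\ge1$ are bounded on $B$ by $C_q$.
Here $C$ depends only on $(d,R)$, and $C_q$ only on $(d,R,q)$.
\end{lemma}

We call $P:=u_D+\rho_D$ the \emph{separating polynomial} of degree $D$. It
satisfies
\begin{equation}\label{up}
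P\ge0\ \text{ on }\X_m\cap B,\qquad \Delta_m\le2\rho_D-\int P\,dG .
\end{equation}
If $D\sim x\ell_m$ for a fixed $x>0$, then $D^D=m^{x+o(1)}$ and $C^D=m^{o(1)}$.
This is the source of $\ell_m$ in our rates.

The second lemma is a converse. Put
$d\tilde H(\theta):=e^{-\|\theta\|^2/4}dH(\theta)$, and define $\tilde G$ in the
same way.

\begin{lemma}\label{mom}
For every probability measure $H$ on $\R^d$, every $D\ge1$ and every polynomial
$F$ of degree at most $D$,
\[
\left|\int F\,d\tilde H-\int F\,d\tilde G\right|\le
(CD)^{D/2}\,\hel(f_H,f_G)\sup_{[-1,1]^d}|F| .
\]
\end{lemma}

In particular, if such an $F$ is nonnegative on $\X_m$, then
\begin{equation}\label{lo}
-\int F\,d\tilde G\le(CD)^{D/2}\,\Delta_m\sup_{[-1,1]^d}|F| .
\end{equation}

\subsection{Proof overview of Theorem \ref{alg}}

Apply Lemma \ref{mom} to $\sum_jQ_j^2$. It shows that a measure $H$ with
Hellinger error $\Delta$ must put substantial mass within $C\sqrt\Delta$ of $V$.
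Applied to a sharply peaked polynomial, it shows that no atom there carries more
than $C\ell_m^{-s}$. The tube must therefore hold at least $c\ell_m^s$
exemplars, and this forces $m\Delta^{(d-s)/2}\ge c\ell_m^s$.

For the upper bound we show that exemplars at distance $t$ from $V$ cost only
$t^2$, although their spacing $h$ along $V$ is far larger than $t$. For a compact
set $S$ and $h>0$, define
\[
\omega F(y):=\sup\{|F(y')-F(y)|:y'\in S,\ \|y'-y\|\le h\},\qquad y\in S.
\]

\begin{lemma}\label{core}
Let $\nu$ be a probability measure on a compact set $S\subset B(0,R-2)$, let
$0<h\le1$, and let $t:S\to(0,h]$ be continuous. Suppose that
\begin{enumerate}
\item[(a)] for every $y\in S$ and every unit vector $e\in\R^d$, some exemplar has
the form $y'+v$ with $y'\in S$, $\|y'-y\|\le h$ and $\|v-t(y)e\|\le t(y)/2$;
\item[(b)] for $w=1$ and for $w=t$, every polynomial $F$ of degree at most $D$
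satisfies
\begin{equation}\label{osc}
\int w\,\omega F\,d\nu\le\frac1{6d}\int w|F|\,d\nu .
\end{equation}
\end{enumerate}
Then the separating polynomial of degree $D$ satisfies
$\int P\,d\nu\ge-C\int t^2\,d\nu$, with $C$ depending only on $(d,R)$.
\end{lemma}

A constant $t$ would have to accommodate the worst sampled part of $V$. To get
the exact order, we use a random $t$ that varies slowly along $V$.

\subsection{Proof overview of the other results}

For non-pluripolar $G$, the Lipschitz constant of $P$ on $B$ is at most
$C^D\int|P|\,dG$. Positivity on a set of mesh $m^{-c}$ then forces
$\int P\,dG\ge0$ up to degree $c'\log m$, which is much larger than $\ell_m$.
For the curves \eqref{gam}, a polynomial of low degree cannot tell the fast
oscillations from independent noise. The curve therefore behaves as if it had
been thickened in $s$ directions. Theorem \ref{cont} uses nested grids whose
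weights decay at the same factorial scale as $\rho_D$.

\section{Consequences for Implementation}\label{sec:imp}

Let $m_*(n)$ be the smallest $m$ with $\A_m(G)\le1/n$; it may exceed $n$. Our
results give the following values.
\begin{center}
\begin{tabular}{ll}
\hline
Mixing measure & $m_*(n)$\\
\hline
As in Theorem \ref{alg} & of order $n^{(d-s)/4}\ell_n^s$\\
Non-pluripolar & at most $e^{C\ell_n}$, and at least $e^{c\ell_n}$ for some $G$\\
$G_{\gamma^{(d)}}$ & at most $\exp\{C(\log\log n)^3\}$\\
\hline
\end{tabular}
\end{center}
The distinction matters for subsampling even in the plane. For the concentric
circles of \cite{SG}, $m_*(n)$ has order $n^{1/4}\ell_n$. These statements are
asymptotic and are not uniform in $G$, as Theorem \ref{curve} makes clear. The
lower bounds on $\A_m(G)$ apply to every choice of weights, so they can be
avoided only by adding or moving atoms, for example as in \cite{ZCST}.

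\appendix

\section{Proofs of Results in Section \ref{sec:hel}}

We take $n$ large in the proof of Proposition \ref{oracle}, and $m$ large in the
other proofs. The statements about $\hat f_{n,m}$ in the theorems follow from
that proposition, so only the bounds on $\A_m(G)$ need proof.

We use three standard facts. Let $F$ be a polynomial of degree at most $D$, with
$D\ge1$. On an axis-parallel box $\Pi$ with half-sides at least $\delta$,
A.~A.~Markov's inequality gives
\begin{equation}\label{markov}
\sup_\Pi|\partial_iF|\le D^2\delta^{-1}\sup_\Pi|F| .
\end{equation}
For a fixed cube $Q$, expansion in Chebyshev polynomials gives
\begin{equation}\label{cheb}
\sum|\text{coefficients of }F|+\|F\|_{C^2(B)}\le C^D\sup_Q|F| .
\end{equation}
For $0<\eps\le1$, let $\Omega(\eps)$ be the event that every ball of radius
$\eps$ inside $B$ contains an exemplar. Since $f_G\ge c$ on $B$, a union bound
over a grid gives
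\begin{equation}\label{dense}
\P(\Omega(\eps)^c)\le C\eps^{-d}\exp(-cm\eps^d),
\end{equation}
with constants depending only on $(d,R)$. On exceptional events we use
$\hel^2\le2$.

\subsection{Proof of Proposition \ref{oracle}}

The lower bound holds by definition. For the upper bound put
$\eps_n^2:=(\log n)^{d+1}/n$, and choose $R_n=C\sqrt{\log n}$ so that
\begin{equation}\label{U}
U:=B(0,R_n)\supset B,\qquad \P(X_1\notin U)\le n^{-3}.
\end{equation}
Theorem 4.1 of \cite{SG} concerns the $\eta$-covering number of $\M$ in the
supremum norm on a compact set $S$. For small $\eta$, it bounds the logarithm of
this number by $C_d|\log\eta|^{d+1}$ times the number of balls of radius
$a\asymp|\log\eta|^{1/2}$ needed to cover the $a$-neighbourhood of $S$. For $S=U$
and $\eta=n^{-3}$ the bound is $Cn\eps_n^2$.

For $f_0,f_1\in\M$ put
\[
q:=f_1+n^{-2}1_U,\qquad g:=\frac{f_0-q}{f_0+q}.
\]
Then $|g|\le1$. Changing $f_0$ and $f_1$ by at most $n^{-3}$ on $U$ changes
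$g1_U$ by at most $2/n$. Apply Bernstein's inequality to $g1_U$ for all pairs
from an $n^{-3}$-net, and use \eqref{U}. With probability at least $1-2/n$, all
the data lie in $U$ and, for all $f_0,f_1\in\M$,
\begin{equation}\label{bern}
\int gf_G\le\frac1n\sum_{i=1}^ng(X_i)+\frac1{16}\int g^2f_G+C\eps_n^2 .
\end{equation}

Take $f_1=\hat f_{n,m}$, and let $f_0$ attain $\Delta_m$. Differentiating the log
likelihood along the segment from $f_1$ to $f_0$ gives
$n^{-1}\sum_if_0(X_i)/f_1(X_i)\le1$. Since
$g\le(f_0-f_1)/(f_0+f_1)\le(f_0/f_1-1)/2$, the sum in \eqref{bern} is
nonpositive. Put $\Lambda:=\int g^2(f_0+q)$, so that
$2\int gf_0=\Lambda-n^{-2}\vol(U)$. Write $\sqrt{f_G}=\sqrt{f_0}+w$, where
$\int w^2=\Delta_m^2$. Then
\[
\int gf_G\ge\int gf_0-2\Delta_m\sqrt\Lambda-\Delta_m^2,\qquad
\int g^2f_G\le2\Lambda+2\Delta_m^2 .
\]
Thus \eqref{bern} gives $\Lambda\le C(\Delta_m^2+\eps_n^2)$. Finally,
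$\int(\sqrt{f_0}-\sqrt q)^2\le\Lambda$ and
$\int(\sqrt q-\sqrt{f_1})^2\le n^{-2}\vol(U)$. The triangle inequality gives
$\hel^2(f_1,f_G)\le C(\Delta_m^2+\eps_n^2)$, and we take expectations. \qed

\subsection{Proof of Theorem \ref{alg}}

Let $\dv$ be the distance to $V$, and put
\[
W:=\sum_jQ_j^2,\qquad \eps:=(\ell_m^s/m)^{1/(d-s)}.
\]
The condition on the gradients gives $W\ge c\,\dv^2$ on any fixed ball. For
$r\le1$ we have $\vol\{\dv\le r\}\le Cr^{d-s}$, and $G(B(y,r))\ge cr^s$ when
$y\in V$. Also $G(B(y,r))\le Cr^s$ for all $y$ and $r$. Summing over dyadic
shells gives
\begin{equation}\label{shell}
\int(1+D\|x-y\|)^{1-4d}\,dG(x)\le CD^{-s}\qquad(y\in\R^d,\ D\ge1).
\end{equation}
For $x,y\in B$ and an integer $D\ge1$ define
\[
K_y(x):=\left(\frac{\sin D\vartheta}{D\sin\vartheta}\right)^{4d},\qquad
\sin\vartheta=\frac{\|x-y\|}{2R}.
\]
The square of $\sin D\vartheta/\sin\vartheta$ is a polynomial of degree $D-1$ in
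$\sin^2\vartheta$. So $K_y$ extends to a nonnegative polynomial on $\R^d$ of
degree at most $4dD$. It satisfies $K_y(y)=1$, $\nabla K_y(y)=0$ and
\begin{equation}\label{needle}
K_y(x)\le\min\{1,\ C(1+D\|x-y\|)^{-4d}\}\qquad(x\in B).
\end{equation}

\paragraph{Lower bound.}
Put $\mu:=\tilde G(\R^d)$, and enlarge $R$ so that $e^{-R^2/4}\le\mu/4$. Let
$0<\lambda\le1$; the constants below do not depend on $\lambda$. Suppose that
some $H\in\mathcal P(\X_m)$ has $\hel(f_H,f_G)\le\lambda\eps^2$. Lemma \ref{mom}
with $F=1$ gives $\tilde H(\R^d)\ge3\mu/4$, so $\tilde H(B)\ge\mu/2$. With $F=W$
it gives $\int_B\dv^2\,d\tilde H\le C\lambda\eps^2$. For a large constant $C_1$,
the tube $\mathcal T:=\{\dv\le C_1\sqrt\lambda\,\eps\}\subset B$ therefore has
$\tilde H(\mathcal T)\ge\mu/4$.

Now take $F=K_y$ with $D=\lfloor\ell_m/(2d^2)\rfloor$. Since $\eps^2\le m^{-2/d}$,
Lemma \ref{mom}, \eqref{shell} and \eqref{needle} give, for every $y\in B$,
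\[
\tilde H(\{y\})\le\int K_y\,d\tilde H\le CD^{-s}+m^{1/d+o(1)}\eps^2
\le C\ell_m^{-s}.
\]
So $\mathcal T$ contains at least $c\ell_m^s$ exemplars. The expected number of
exemplars in $\mathcal T$ is at most
$Cm(\sqrt\lambda\,\eps)^{d-s}\le C\sqrt\lambda\,\ell_m^s$. Hence
$\P(\Delta_m\le\lambda\eps^2)\le C\sqrt\lambda$. A small fixed $\lambda$ gives
$\A_m(G)\ge c\eps^4$.

\paragraph{Upper bound.}
Take $D:=\lceil10\ell_m\rceil$, so that $\rho_D\le m^{-2}\le\eps^2$. We apply
Lemma \ref{core} with $S=V$, $\nu=G$ and $h=\kappa/D$, for a constant
$\kappa\in(0,1]$.

\emph{Step 1: oscillation.} The tangential Markov inequality of Bos, Levenberg,
Milman and Taylor \cite{BLMT} states that, on a smooth compact algebraic
submanifold $V$ without boundary, every polynomial $F$ satisfies
\[
\sup_V\|\nabla_VF\|\le C(\deg F)\sup_V|F|,
\]
where $\nabla_V$ is the tangential gradient. Two sufficiently close points of $V$
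are joined by a path in $V$ of length at most twice their distance. If
$\deg F\le(4d+1)D$, it follows that $|F|\ge\frac12\sup_V|F|$ on the part of $V$
within $c/D$ of a maximizer. Hence $\sup_V|F|\le CD^s\int|F|\,dG$.

Now let $\deg F\le D$ and $y\in V$. Applying these two inequalities to $FK_y$, we
get
\[
\|\nabla_VF(y)\|=\|\nabla_V(FK_y)(y)\|\le CD^{s+1}\int|F|K_y\,dG .
\]
Integrate along paths of length at most $2h$ and use \eqref{needle}. With $C$
independent of $\kappa$,
\[
\omega F(y)\le C\kappa D^s\int|F(x)|(1+D\|x-y\|)^{-4d}\,dG(x).
\]
Suppose that a positive continuous function $w$ satisfies
\begin{equation}\label{slow}
w(y)\le(1+D\|x-y\|)\,w(x)\qquad(x,y\in V).
\end{equation}
Fubini's theorem and \eqref{shell} then give
$\int w\,\omega F\,dG\le C\kappa\int w|F|\,dG$. Fix $\kappa$ so small that
\eqref{osc} holds for all such $w$.

\emph{Step 2: local sampling scales.} Let $\{y_j\}$ be a maximal $h/2$-separated
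subset of $V$; it has at most $CD^s$ points. Put $V_j:=V\cap B(y_j,h/2)$. For
$r\le h$, the set $V_j$ contains at least $c(h/r)^s$ points that are
$r$-separated. Therefore $\vol(V_j+B(v,r))\ge ch^sr^{d-s}$ for every $v$.

Let $\mathcal Z$ be a finite $1/4$-net of $\{1\le\|z\|\le2\}$, and let $L$ be the
largest integer with $2^L\eps\le h$. Call $l\in\{0,\dots,L\}$ \emph{good for} $j$
if each of the sets
\[
V_j+B(2^l\eps z,\,2^l\eps/4),\qquad z\in\mathcal Z,
\]
contains an exemplar. These sets lie in $B$, and $mh^s\eps^{d-s}\ge c$. So $l$
fails to be good for $j$ with probability at most $C\exp(-c2^l)$. Let $l_j$ be
the least $l\in\{0,\dots,L+1\}$ such that all of $l,\dots,L$ are good for $j$,
and put $r_j:=2^{l_j}\eps$. If $l_j=l+1$ then $l$ is not good. Hence
\begin{equation}\label{rj}
\E r_j^{4d}\le C\eps^{4d}.
\end{equation}
Since $4d\ge8$, the event $\Omega_0:=\{\max_jr_j\le h/2\}$ satisfies
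$\P(\Omega_0^c)\le CD^s(\eps/h)^{4d}\le\eps^4$.

\emph{Step 3: the function $t$.} Define
\[
t(y):=2\max_j\frac{r_j}{1+D\|y-y_j\|}.
\]
By the triangle inequality $t$ satisfies \eqref{slow}, so condition (b) holds. On
$\Omega_0$ we have $t\le h$. To check (a) on this event, fix $y$ and $e$, and
choose $j$ with $y\in V_j$. Then $r_j\le t(y)\le h$. So the integer $l$ with
$2^l\eps\le t(y)<2^{l+1}\eps$ is good for $j$. Choose $z\in\mathcal Z$ within
$1/4$ of $t(y)e/(2^l\eps)$. The corresponding exemplar is $y'+v$, with
$y'\in V_j\subset B(y,h)$ and $\|v-t(y)e\|\le2^l\eps/2\le t(y)/2$.

Lemma \ref{core} and \eqref{up} now give $\Delta_m\le2\eps^2+C\int t^2\,dG$ on
$\Omega_0$. The open balls of radius $h/4$ about the $y_j$ are disjoint and have
$G$-measure at least $cD^{-s}$. Thus \eqref{rj} and \eqref{shell} imply
\[
\E\,t(y)^{4d}\le C\eps^{4d}\sum_j(1+D\|y-y_j\|)^{-4d}\le C\eps^{4d}.
\]
By Jensen's inequality $\E(\int t^2\,dG)^2\le C\eps^4$, and so
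$\A_m(G)\le C\eps^4$. \qed

\subsection{Proof of Theorem \ref{pp}}

Let $\mathbb T:=\{z\in\CC^d:|z_1|=\dots=|z_d|=1\}$. For a polynomial $F$ of
degree at most $D$, the maximum principle gives
\begin{equation}\label{bw}
|F(z)|\le\max(1,\|z\|)^D\sup_{\mathbb T}|F|\qquad(z\in\CC^d).
\end{equation}
Mahler's inequality \cite{M} states that the sum of the absolute values of the
coefficients of $F$ is at most $2^{dD}\exp\int_{\mathbb T}\log|F|$, the integral
being with respect to the uniform probability measure. We first show, by a
standard argument of pluripotential theory (compare \cite[Chapter 5]{K}), that
\begin{equation}\label{remez}
\sup_{\mathbb T}|F|\le C^D\int|F|\,dG\qquad(D\ge1,\ \deg F\le D).
\end{equation}

Suppose not. Then for each $j\ge1$ there are $D_j\ge1$ and $F_j$ of degree at most
$D_j$ with $\sup_{\mathbb T}|F_j|=1$ and $\int|F_j|\,dG\le\exp(-2^{j+1}D_j)$. Put
\[
v:=\sum_{j\ge1}2^{-j}D_j^{-1}\log|F_j| .
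\]
By \eqref{bw}, the plurisubharmonic functions $D_j^{-1}\log|F_j|$ have a common
upper bound on each ball. After subtracting this bound from each, the partial
sums decrease. So $v$ is plurisubharmonic or identically $-\infty$. The second
case is excluded, since Mahler's inequality gives $\int_{\mathbb T}v\ge-d\log2$.
On the other hand, $G\{|F_j|>\exp(-2^jD_j)\}\le\exp(-2^j)$. By the
Borel--Cantelli lemma, at $G$-almost every point all but finitely many terms of
the series are at most $-1$. Thus $G\{v=-\infty\}=1$, a contradiction. This
proves \eqref{remez}.

By \eqref{bw}, \eqref{remez} and Cauchy's estimate, the separating polynomial
satisfies $\sup_B\|\nabla P\|\le C_1^D\int|P|\,dG$. Take $\eps=m^{-1/(2d)}$ and
$D=\lfloor c\log m\rfloor$, with $c$ so small that $\eps C_1^D\le1/2$. On
$\Omega(\eps)$, the negative part $P_-$ is at most $\frac12\int|P|\,dG$ on the
support of $G$. Therefore
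\begin{equation}\label{half}
\int P\,dG=\int|P|\,dG-2\int P_-\,dG\ge0 .
\end{equation}
Now \eqref{up} gives $\Delta_m\le2\rho_D\le m^{-c'\log\log m}$, and \eqref{dense}
completes the upper bound.

For the lower bound, let $G$ be the equal mixture of $\delta_0$ and the uniform
law on $\{1\le\|\theta\|^2\le2\}$. This measure is non-pluripolar. With
probability tending to one, no exemplar lies within $m^{-2}$ of the origin. Then
\[
F(x):=(\|x\|^2-m^{-4})\left(1-\tfrac23\|x\|^2\right)^{2k},\qquad
k:=\lceil2\log m\rceil,
\]
is nonnegative on $\X_m$. Also
$\int F\,d\tilde G\le-m^{-4}/2+9^{-k}\le-m^{-4}/4$. The degree of $F$ is $4k+2$,
and $|F|\le C^k$ on $[-1,1]^d$. So \eqref{lo} gives
$\Delta_m\ge m^{-C\log\log m}$. \qed

\subsection{Proof of Theorem \ref{curve}}

All the curves below lie in $B(0,2)$, and we take $R=\sqrt d+4$. Let
$\xi,\xi_1,\xi_2,\dots$ be independent and uniform on $[0,2\pi]$.

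\paragraph{Boxes.}
Let $\nu$ be the law of $x_0+\sum_{i\le s}\delta_ie_i\cos\xi_i$, where all
$\delta_i\ge\delta$. Its support is an $s$-dimensional box $\Pi$, which we assume
to lie in $B(0,R-2)$. In the variables $\xi_i$, a polynomial $F$ of degree at most
$D$ has at most $(2D+1)^d$ nonzero Fourier coefficients, each bounded by
$\int|F|\,d\nu$. By \eqref{markov},
\begin{equation}\label{lip}
F\text{ is }\Big(\Gamma\int|F|\,d\nu\Big)\text{-Lipschitz on }\Pi,\qquad
\Gamma:=dD^2(2D+1)^d/\delta .
\end{equation}
Suppose that $s=d$ and $4\sqrt d\,\eps\Gamma\le1$. Each point of $\Pi$ lies in a
cube of side $2\eps$ inside $\Pi$, and on $\Omega(\eps)$ this cube contains an
exemplar. The argument for \eqref{half} then shows that, on $\Omega(\eps)$,
\begin{equation}\label{box}
\int P\,d\nu\ge0\quad\text{for all such }\nu .
\end{equation}

\paragraph{Independent phases.}
Let $\gamma=\gamma^{(s)}$, $k\ge k_0$ and $D=2^k$. Let $\gamma_{<k}$ be
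\eqref{gam} with the terms of index at least $k$ removed. We claim that every
polynomial $F$ of degree at most $D$ satisfies
\begin{equation}\label{phase}
\int F\,dG_\gamma=
\E F\Big(\gamma_{<k}(\xi)+\sum_{j\ge k}2^{-j^3}e_{[j]}\cos\xi_j\Big).
\end{equation}
By uniform convergence, it suffices to prove this with both series truncated at
the same index. The integrand on the right is then a linear combination of
characters $\exp\{i(b\xi+\sum_jb_j\xi_j)\}$, with $|b|\le D2^{(k-1)^2}$ and
$\sum_j|b_j|\le D$. The left side results from substituting $\xi_j=2^{j^2}\xi$,
which produces the frequency $b+\sum_jb_j2^{j^2}$. If $j$ is the largest index
with $b_j\ne0$, the other terms total at most $2D2^{(j-1)^2}<2^{j^2}$ in absolute
value. So a nonconstant character remains nonconstant, which proves
\eqref{phase}.

Condition on all the variables except $\xi_k,\dots,\xi_{k+s-1}$. This expresses
$\int P\,dG_\gamma$ as an average of integrals $\int P\,d\nu$ over boxes in
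$\R^s\times\{0\}$, with $\delta=2^{-(k+s)^3}$.

\paragraph{Part 1.}
Take $\eps=m^{-1/(2d)}$ and $k=\lfloor c(\log m)^{1/3}\rfloor$, with $c$ so small
that $4\sqrt d\,\eps\Gamma\le1$. By \eqref{box} and \eqref{up},
$\Delta_m\le2\rho_D\le\exp(-2^k)$ on $\Omega(\eps)$. Now use \eqref{dense}.

\paragraph{Part 2.}
Choose $k$ with $\log m\le2^k<2\log m$. Then $\Gamma=m^{o(1)}$, and $\rho_D$ is
smaller than every power of $m$. Put
\[
h:=\frac1{6d\Gamma},\qquad
t:=\left(\frac{(\log m)^2}{mh^s}\right)^{1/(d-s)}=m^{-1/(d-s)+o(1)}.
\]
For each of our boxes, \eqref{lip} gives condition (b) of Lemma \ref{core} with
$S=\Pi$.

Consider the sets $Q\times B'\subset B$, where $Q\subset\R^s$ is an axis-parallel
cube of diameter $h$ and $B'\subset\R^{d-s}$ is a ball of radius $t/2$. Each
contains a member of a fixed family of at most $m^C$ sets of volume at least
$c(\log m)^2/m$. So they all contain exemplars, except on an event of probability
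at most $m^Ce^{-c(\log m)^2}$. Given $y\in\Pi$ and a unit vector $e=(e',e'')$,
choose such a cube with $y\in Q\times\{0\}\subset\Pi$. An exemplar in
$(Q+te')\times B(te'',t/2)$ verifies (a). Hence $\int P\,dG_\gamma\ge-Ct^2$, and
\eqref{up} gives the upper bound.

The last $d-s$ coordinates of each exemplar are standard normal. With
$r=cm^{-1/(d-s)}$ for a small $c$, the polynomial $F(x)=\sum_{i>s}x_i^2-r^2$ is
therefore nonnegative on $\X_m$ with probability at least $1/2$. Then \eqref{lo}
gives $\Delta_m\ge c'r^2$, which is the lower bound.

\paragraph{Part 3.}
Fix $\eta\in(0,1]$ and put $m_0=1$. We construct trigonometric polynomials
$\gamma_k$, starting from $\gamma_0$. Suppose that $\gamma_{k-1}$ has degree $N$.
For an integer $m$ to be chosen, put
\[
\delta:=m^{-1/(4d)},\quad q:=4d(k+1),\quad D:=\lceil4(k+1)\ell_m\rceil,\quad
L:=DN+1,
\]
\[
\gamma_k(\xi):=\gamma_{k-1}(\xi)+\delta\sum_{i=1}^de_i\cos(Lq^i\xi).
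\]
Because $L=o(\log m)$, the increment has norm at most $m^{-1/(4d)+o(1)}$ on the
strip $|\mathrm{Im}\,\xi|\le k$. Choose $m=m_k>m_{k-1}$ so large that this norm is
at most $\eta2^{-k}m_{k-1}^{-k}$. The limit $\gamma$ is then entire and periodic.
It is within $\eta$ of $\gamma_0$ on $|\mathrm{Im}\,\xi|\le1$, and within
$m_k^{-k-1}$ of $\gamma_k$ on $\R$. For small $\eta$, Cauchy's estimates show
that $\gamma$ is embedded and lies in the given neighbourhood.

Let $m=m_k$, and let $P$ be the separating polynomial of degree $D$ for
$G_\gamma$. Expand $P(\gamma_{k-1}(\xi)+w)$ in $w$ to order $q-1$. For
$w\in[-\delta,\delta]^d$ the remainder is at most $C_q\delta^q=C_qm^{-k-1}$. With
$w_i=\delta\cos(Lq^i\xi)$, the terms of the expansion have frequencies
$b+L\sum_ib_iq^i$, where $|b|<L$ and $\sum_i|b_i|<q$. Such a frequency vanishes
only if $b$ and all the $b_i$ do. So the mean of the expansion is unchanged if we
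take $w_i=\delta\cos\xi_i$ instead. With the expectation taken over the phases
only,
\[
\int P\,dG_\gamma\ge
\E P\Big(\gamma_{k-1}(\xi)+\delta\sum_ie_i\cos\xi_i\Big)-C_q'm^{-k-1}.
\]
For $\eps=m^{-1/(2d)}$ and large $m$, \eqref{box} shows that this expectation is
nonnegative on $\Omega(\eps)$. By \eqref{up} and \eqref{dense},
$\A_m(G_\gamma)\le m^{-k}$ provided that $m$ exceeds a threshold. This threshold
depends only on $(d,k)$, so we may impose it when choosing $m_k$. \qed

\subsection{Proof of Theorem \ref{cont}}

Let $z_1,z_2,\dots$ be $\frac12,\frac14,\frac34,\frac18,\dots$, the dyadic
rationals of $(0,1)$ ordered by denominator. Let $\nu_j$ be the uniform law on
$S_j:=\{z_1,\dots,z_j\}^d$. Define $a,b>0$ by $\beta=4/d+2b$ and $ab=2/d$, and let
$G$ be the probability measure proportional to $\sum_{j\ge1}j^{-aj}\nu_j$. The
points $z_1,\dots,z_j$ are $1/(2j)$-separated, so
\begin{equation}\label{nodes}
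\prod_{l\le j,\ l\ne i}|z_i-z_l|\ge(2j)^{1-j}\min_{0\le p<j}p!\,(j-1-p)!\ge C^{-j}
\qquad(i\le j).
\end{equation}
Fix $0<\eta<b$.

\paragraph{Lower bound.}
Take $j=\lceil(b+\eta)\ell_m\rceil$ and
$F_0(x):=\sum_{i=1}^d\prod_{l\le j}(x_i-z_l)^2$. If $z_p$ is the node nearest to
$x_i$, then $|x_i-z_l|\ge|z_p-z_l|/2$. So \eqref{nodes} gives
$F_0(x)\ge C_1^{-j}\mathrm{dist}(x,S_j)^2$. With probability at least $1/2$, no
exemplar lies within $r:=cm^{-1/d}/j$ of $S_j$. Then $F:=F_0-C_1^{-j}r^2$ is
nonnegative on $\X_m$.

The polynomial $F_0$ vanishes on $S_j$ and is at most $d$ on $[0,1]^d$. Hence
$\int F_0\,d\tilde G\le Cj^{-aj}=m^{-2/d-a\eta+o(1)}$, and so
$-\int F\,d\tilde G=m^{-2/d+o(1)}$. Inequality \eqref{lo} with $D=2j$ gives
$\Delta_m\ge m^{-2/d-b-\eta+o(1)}$.

\paragraph{An interpolation inequality.}
We claim that every polynomial $F$ of degree at most $2j-1$ satisfies
\begin{equation}\label{herm}
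\|F\|_{C^2(B)}\le C^j\max_{S_j}(|F|+\|\nabla F\|).
\end{equation}
Let $L_i$ denote Lagrange interpolation in $x_i$ at $z_1,\dots,z_j$. Let $J_i$
denote Hermite interpolation of values and first derivatives at the same nodes.
Then $J_iF=F$. Also $(I-L_i)(I-L_{i'})F=0$ for $i\ne i'$, since no monomial of $F$
has degree at least $j$ in two variables. Expanding $\prod_i\{L_i+(I-L_i)\}$, we
get
\[
F=\Big(\prod_iL_i\Big)F+\sum_i(J_i-L_i)\Big(\prod_{i'\ne i}L_{i'}\Big)F .
\]
The right side uses only the values and first partial derivatives of $F$ on
$S_j$. By \eqref{nodes}, the fundamental Lagrange polynomials $p_l$ are bounded by
$C^j$ on $[0,1]$. So are the fundamental Hermite polynomials
$\{1-2p_l'(z_l)(x-z_l)\}p_l(x)^2$ and $(x-z_l)p_l(x)^2$. Now \eqref{herm} follows
from \eqref{cheb}.

\paragraph{Upper bound.}
Take $j=\lfloor(b-\eta)\ell_m\rfloor$, $D=2j-1$ and $\eps=m^{-1/d}(\log m)^2$. We
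work on $\Omega(\eps)$, whose complement has probability smaller than every power
of $m$. Let $u$ be as in Lemma \ref{sep}, and put $M:=\|u\|_{C^2(B)}$.

For $x\in B(0,R-1)$, choose a unit vector $e$ with
$e\cdot\nabla u(x)=-\|\nabla u(x)\|$. Taylor's formula at an exemplar in
$B(x+2\eps e,\eps)$ gives
\begin{equation}\label{neg}
u(x)\ge-CM\eps^2 .
\end{equation}
Since $\int u\,dG\le-\Delta_m\le0$, we obtain both $\Delta_m\le CM\eps^2$ and
$\int|u|\,dG\le CM\eps^2$. The second bound gives $|u|\le C\sigma M$ on $S_j$,
where $\sigma:=\eps^2j^{aj+d}=m^{-a\eta+o(1)}$. Move from a point of $S_j$ a
distance $\sqrt\sigma$ against the gradient and apply \eqref{neg}. This shows
that $\|\nabla u\|\le C\sqrt\sigma M$ on $S_j$.

Applying \eqref{herm} to $u_D$, we find $M\le C^j(\sqrt\sigma M+\rho_D)$. Since
$C^j\sqrt\sigma\to0$, this gives $M\le2C^j\rho_D=m^{-b+\eta+o(1)}$. Hence
$\Delta_m\le m^{-2/d-b+\eta+o(1)}$. Letting $\eta\downarrow0$ in the two bounds
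proves the theorem. \qed

\section{Proofs of Results in Section \ref{sec:den}}

Bounding denoising error by Hellinger error goes back to \cite{JZ,SG}, and
polynomial approximation is used for this purpose in \cite{CW}. Our argument is
local and rests on Lemma \ref{local} below. Let $U$ and $R_n$ be as in \eqref{U}.
For $H$ supported in $U$, we have $\|T_H\|\le R_n$ on $\R^d$.

\subsection{Proof of (\ref{denup})}

Cover $U$ by at most $(\log n)^C$ disjoint axis-parallel cubes $Q$ of side
$1/\log n$, each meeting $U$, and put $p_Q:=\int_Qf_G$. With probability at least
$1-2n^{-2}$, all the data lie in $U$ and each $Q$ contains at most
$2np_Q+C\log n$ of them. We work on this event.

Let $H$ be supported in $U$, and put $w:=f_H-f_G$. On each $Q$, the gradients of
$\log f_H$ and $\log f_G$ are bounded by $3R_n$. So both densities vary by a
factor of at most $2$ on $Q$. They are also at least $n^{-C_1}$ there. We have
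\[
T_H-T_G=\frac{\nabla w-w\nabla\log f_H}{f_G}
=\frac{\nabla w-w\nabla\log f_G}{f_H}.
\]
Each subcube in Lemma \ref{local} contains a point where $w^2$ is at most its
average over that subcube. The lemma therefore gives
\[
\|w\|_{C^1(Q)}^2\le(\log n)^C\Big(\int_Qw^2+n^{-C_1-1}\Big).
\]
Using the expression for $T_H-T_G$ with the larger denominator, we get
\[
p_Q\sup_Q\|T_H-T_G\|^2\le(\log n)^C\Big(\int_Q\frac{w^2}{f_H+f_G}+\frac1n\Big).
\]
Sum over $Q$, and use $\|T_H-T_G\|\le2R_n$ for the $C\log n$ extra points of each
cube. Since $\int w^2/(f_H+f_G)\le2\hel^2(f_H,f_G)$,
\[
\mathcal L(H,G)\le(\log n)^C\{\hel^2(f_H,f_G)+1/n\}
\]
simultaneously for all $H$ supported in $U$.

Apply this to $\hat G$ and to $\bar G_n$. Proposition \ref{oracle} bounds the
Hellinger risk of the first. For the second, \eqref{gauss} below gives
$\E\hel^2(f_{\bar G_n},f_G)\le\int\mathrm{Var}(f_{\bar G_n})/f_G\le C/n$. Off our
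event, $\mathcal L(\hat G,\bar G_n)\le(R+\max_{i\le n}\|X_i\|)^2$. This
contributes at most $C(\log n)/n$, by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of (\ref{denlo})}

Let $Q$ be the axis-parallel cube of side $1/\log n$ centred at $0$. With
probability at least $1/2$, the following three statements hold. All the data lie
in $U$. Each subcube of $Q$ in Lemma \ref{local} contains at least
$cn(\log n)^{-4d}$ data points. Every exemplar has
$\dv(X_i)\ge cm^{-1/(d-s)}$. The last statement uses
$\vol\{\dv\le r\}\le Cr^{d-s}$. We work on this event.

For $H$ supported in $U$, let $H^\circ$ be the probability measure proportional to
$e^{-\|\theta\|^2/2}dH(\theta)$, and put
$M_H(z):=\int e^{z\cdot\theta}dH^\circ(\theta)$. Then $T_H=\nabla M_H/M_H$. On the
complex ball $\|z\|\le2\sqrt d/\log n$ we have $|M_H-1|\le1/2$, so $T_H$ is
holomorphic and bounded by $CR_n$ there. Its value and derivatives at $0$ are the
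cumulants of $H^\circ$.

Write $\mathcal L:=\mathcal L(\hat G,\bar G_n)$, $W:=\sum_jQ_j^2$ and
$p:=\deg W\ge2$. Each subcube contains a point where
$\|T_{\hat G}-T_{\bar G_n}\|^2\le(\log n)^C\mathcal L$. By Lemma \ref{local}, the
cumulants of $\hat G^\circ$ and $\bar G_n^\circ$ of order at most $p$ differ by at
most $(\log n)^C(\sqrt{\mathcal L}+n^{-3})$. These cumulants are bounded by
$CR_n^p$, and moments are polynomials in cumulants. So the moments of order at
most $p$ obey a bound of the same form. Since $\bar G_n^\circ$ is supported on
$V\cap B$,
\[
\int W\,d\hat G^\circ\le\zeta,\qquad
\int\|\theta\|^2\,d\hat G^\circ\le R^2+\zeta,\qquad
\zeta:=(\log n)^C(\sqrt{\mathcal L}+n^{-3}).
\]
If $\zeta\le1$, then $\hat G^\circ$ puts mass at least $1/2$ on $B(0,2R)$, where
$W\ge c\,\dv^2$. Its atoms are exemplars, so $\zeta\ge cm^{-2/(d-s)}$. This
inequality is trivial if $\zeta>1$. Since $m^{-2/(d-s)}\ge n^{-2}$, the term
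$n^{-3}$ can be absorbed, and \eqref{denlo} follows. \qed

\section{Auxiliary Results}\label{app:aux}

We extend $\phi_d$ to $\CC^d$ by $\phi_d(z)=(2\pi)^{-d/2}e^{-z\cdot z/2}$, where
$z\cdot z=\sum_iz_i^2$.

\begin{proof}[Proof of Lemma \ref{sep}]
Since $f_G(x)\ge(2\pi)^{-d/2}e^{-(\|x\|+R)^2/2}$, we have
\begin{equation}\label{gauss}
\int\frac{|\phi_d(x-z)|^2}{f_G(x)}\,dx\le Ce^{C\|z\|^2}\qquad(z\in\CC^d).
\end{equation}
Let $H\in\mathcal P(\X_m)$ minimize $\chi:=\{\int(f_H-f_G)^2/f_G\}^{1/2}$. Then
$\Delta_m\le\chi$. If $\chi=0$, take $u=0$. Otherwise put
\[
\psi:=\frac{f_H-f_G}{\chi f_G},\qquad
u(z):=\int\psi(x)\phi_d(x-z)\,dx-\chi .
\]
We have $\int\psi^2f_G=1$, $\int\psi f_G=0$ and $\int\psi f_H=\chi$. So
$\int u\,dG=-\chi$. Optimality of $H$ in the direction of $\delta_y$, for
$y\in\X_m$, says exactly that $u(y)\ge0$.

By \eqref{gauss} and the Cauchy--Schwarz inequality, $u$ is entire and
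$|u(z)+\chi|\le Ce^{C\|z\|^2}$. Apply Cauchy's estimate on complex lines through
$0$, at radius $\sqrt j$. It bounds the homogeneous part of $u$ of degree $j\ge1$
by $(C/j)^{j/2}$ on the complex ball of radius $R+1$. Sum over $j>D$ for the
remainder, and over $1\le j\le D$ for $u_D-u(0)$. A second use of Cauchy's
estimate gives the bounds on derivatives on $B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
For $z\in\CC^d$, Gaussian convolution gives
\[
\int e^{z\cdot\theta}\,d(\tilde H-\tilde G)(\theta)
=(4\pi)^{d/2}e^{z\cdot z}\int\phi_d(2z-x)(f_H-f_G)(x)\,dx .
\]
Since $\int|f_H-f_G|\le2\hel(f_H,f_G)$, this entire function is bounded by
$Ce^{3\|z\|^2}\hel(f_H,f_G)$. Use Cauchy's estimate on the polydisc of radius
$\sqrt D$. For a multi-index $\alpha$ with $|\alpha|\le D$, it gives
\[
\left|\int\theta^\alpha\,d(\tilde H-\tilde G)\right|\le
C\alpha!\,D^{-|\alpha|/2}e^{3dD}\hel(f_H,f_G)\le(C'D)^{D/2}\hel(f_H,f_G).
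\]
Sum over the monomials of $F$ and use \eqref{cheb}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{core}]
Fix $y\in S$, and choose a unit vector $e$ with
$e\cdot\nabla P(y)=-\|\nabla P(y)\|$. Let $y'+v$ be the exemplar given by (a). It
lies in $B$, and
\[
\|v\|\le\tfrac32t(y),\qquad v\cdot\nabla P(y)\le-\tfrac12t(y)\|\nabla P(y)\|.
\]
The Hessian of $P$ is bounded on $B$, so
$0\le P(y'+v)\le P(y')+v\cdot\nabla P(y')+Ct(y)^2$. Replacing $y'$ by $y$, we
obtain on $S$ the inequality
\[
\tfrac12t\|\nabla P\|\le P+\mathcal E,\qquad
\mathcal E:=\omega P+\tfrac32t\sum_{i=1}^d\omega(\partial_iP)+Ct^2 .
\]
In particular $P\ge-\mathcal E$, so that $|P|\le P+2\mathcal E$. Therefore
\[
|P|+t\|\nabla P\|\le3P+4\mathcal E .
\]
Apply (b) to $P$ with $w=1$, and to each $\partial_iP$ with $w=t$. This gives
\[
4\int\mathcal E\,d\nu\le\int(|P|+t\|\nabla P\|)\,d\nu+4C\int t^2\,d\nu .
\]
Integrating the previous inequality and cancelling, we get
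$0\le3\int P\,d\nu+4C\int t^2\,d\nu$.
\end{proof}

\begin{lemma}\label{local}
Fix integers $p,K\ge1$. Let $Q$ be an axis-parallel cube of side $1/\log n$,
divided into $N^d$ equal subcubes, where $N=\lceil(\log n)^3\rceil$. Let $w$ be
holomorphic and bounded by $n$ on the concentric complex ball of radius
$2\sqrt d/\log n$, and real on $Q$. If each subcube contains a point where
$|w|\le\lambda$, then for $n\ge n_0(d,p,K)$,
\[
\|w\|_{C^p(Q)}\le(\log n)^C(\lambda+n^{-K}),\qquad C=C(d,p,K).
\]
\end{lemma}

\begin{proof}
On the complex ball of half the radius, $w$ is within $n^{-K}$ of its Taylor
polynomial $F$ of some degree $D\le C\log n$. By \eqref{markov},
\[
\sup_Q|F|\le\lambda+n^{-K}+2dD^2N^{-1}\sup_Q|F| .
\]
For large $n$ this gives $\sup_Q|F|\le2(\lambda+n^{-K})$. Bound the derivatives of
$F$ by \eqref{markov}, and those of $w-F$ by Cauchy's estimate.
\end{proof}

\begin{thebibliography}{99}

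\bibitem{BB} Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general
theory and applications. \emph{Ann. Statist.} \textbf{46}, 3767--3804.

\bibitem{BO} Berman, R. J. and Ortega-Cerd\`a, J. (2018). Sampling of real
multivariate polynomials and pluripotential theory. \emph{Amer. J. Math.}
\textbf{140}, 789--820.

\bibitem{B} B\"ohning, D. (2000). \emph{Computer-Assisted Analysis of Mixtures and
Applications}. Chapman \& Hall/CRC.

\bibitem{BLMT} Bos, L., Levenberg, N., Milman, P. and Taylor, B. A. (1995).
Tangential Markov inequalities characterize algebraic submanifolds of $\R^N$.
\emph{Indiana Univ. Math. J.} \textbf{44}, 115--138.

\bibitem{CW} Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds for Gaussian
empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem{DZ} Dicker, L. H. and Zhao, S. D. (2016). High-dimensional classification
via nonparametric empirical Bayes and maximum likelihood inference.
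\emph{Biometrika} \textbf{103}, 21--34.

\bibitem{DF} Diederich, K. and Forn{\ae}ss, J. E. (1982). A smooth curve in $\CC^2$
which is not a pluripolar set. \emph{Duke Math. J.} \textbf{49}, 931--936.

\bibitem{HSW} Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and
structural adaptation of NPMLE for Gaussian mixture models in all dimensions.
arXiv:2610.40566.

\bibitem{JZ} Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical
Bayes estimation of normal means. \emph{Ann. Statist.} \textbf{37}, 1647--1684.

\bibitem{K} Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University
Press.

\bibitem{LG} Lashkari, D. and Golland, P. (2008). Convex clustering with
exemplar-based models. \emph{Advances in Neural Information Processing Systems}
\textbf{20}.

\bibitem{MWY} Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by
finite Gaussian mixtures. arXiv:2404.08913.

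\bibitem{M} Mahler, K. (1962). On some inequalities for polynomials in several
variables. \emph{J. London Math. Soc.} \textbf{37}, 341--344.

\bibitem{MNW} Mhaskar, H. N., Narcowich, F. J. and Ward, J. D. (2001). Spherical
Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Math. Comp.}
\textbf{70}, 1113--1130.

\bibitem{Pa} Patilea, V. (2001). Convex models, MLE and misspecification.
\emph{Ann. Statist.} \textbf{29}, 94--123.

\bibitem{SG} Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum
likelihood estimator for Gaussian location mixture densities with application to
Gaussian denoising. \emph{Ann. Statist.} \textbf{48}, 738--762. arXiv:1712.02009.

\bibitem{SGS} Soloff, J. A., Guntuboyina, A. and Sen, B. (2021). Multivariate,
heteroscedastic empirical Bayes via nonparametric maximum likelihood.
arXiv:2109.03466.

\bibitem{WL} Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate
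Gaussian NPMLE. arXiv:2611.31728.

\bibitem{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via
denoised method of moments. \emph{Ann. Statist.} \textbf{48}, 1981--2007.

\bibitem{Z} Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal
mixture densities. \emph{Statist. Sinica} \textbf{19}, 1297--1318.

\bibitem{ZCST} Zhang, Y., Cui, Y., Sen, B. and Toh, K.-C. (2022). On efficient and
scalable computation of the nonparametric maximum likelihood estimator in mixture
models. arXiv:2208.07514.

\bibitem{ZV} Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely
discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

\end{thebibliography}
\end{document}
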